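# Efficient inference in logistic regression under adversarial contamination when dimension increases almost linearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a linear combination of logistic regression coefficients when an adversary, after seeing the sample, replaces $m$ of the $n$ observations, covariates included. For sub-Gaussian covariates with unknown distribution and dimension $p\le cn/\log n$, we construct a polynomial-time estimator with the minimax error $n^{-1/2}+m/n$, which does not involve $p$. It is asymptotically normal, and can be tuned to be fully efficient, when $p\log n=o(n)$ and $m=o(\sqrt n)$. The last condition is necessary. Consistent variable selection and the oracle property follow. The main tool, valid for $p\le cn$, shows that a coordinate of a smooth $M$-estimator of the unobserved clean sample can be reconstructed from the contaminated one with error of order $(m+1)\sqrt{\log n}/n$.

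## 1 Introduction

A logistic regression is often fitted in order to draw conclusions about individual coefficients. With many covariates, these conclusions face two threats. A few wrong records can move an estimate by more than its standard error, and even in a clean sample the usual estimators have a bias that grows with the dimension $p$. This paper handles both at once when $p$ is almost as large as the sample size $n$.

For fixed $p$, robust proposals include the bounded influence estimators of Künsch et al. (1989), the bounded deviance estimators of Bianco and Yohai (1996) and their weighted version in Croux and Haesbroeck (2003). With bounded influence, $m$ outliers cause a bias of order $m/n$, so the critical number of outliers for inference is $\sqrt n$ (Rieder, 1994). This protection deteriorates with the dimension. Weights based on the Mahalanobis distance must accept points of norm $\sqrt p$, and such a point can have influence of order $\sqrt p$ on a single coefficient.

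Bianco, Boente and Chebi (2022) studied penalized Bianco–Yohai estimators with increasing dimension. They proved consistency for $p/n\to0$, and asymptotic normality under conditions that include $k^2/n\to0$, where $k$ is the number of active covariates. The same quadratic restriction appears for maximum likelihood in Portnoy (1988). Lin et al. (2024) relaxed it to $p^{3/2}/n\to0$, up to logarithms, using the jackknife. Sur and Candès (2019) reached proportional dimension for Gaussian covariates, and Bonhomme et al. (2024) obtained corrections of any fixed order for nuisance parameters that come in blocks of bounded size. All these limit theorems concern uncontaminated samples.

For contaminated samples in high dimension, Diakonikolas et al. (2019a), Prasad et al. (2020) and Baraud and Chen (2020), among others, bound the error of the whole vector or of the fitted probabilities. Such bounds are at least of order $\sqrt{p/n}$, which is too large for inference on a coefficient. Moreover, the general polynomial-time methods pay $\sqrt{m/n}$ for the contamination. For linear regression with unknown covariance, Diakonikolas et al. (2019b) give evidence that fast algorithms cannot improve this term for the whole vector when $n$ is nearly linear in $p$.

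We show that neither loss is needed for a given linear combination $v^\top\beta_0$. For $p\le cn/\log n$, our estimator satisfies
$$\widetilde S-v^\top\beta_0=\frac1n\sum_{i=1}^nW_i+O_{\mathbb P}\Big(\frac{\sqrt{p+\log n}+m}{n}\Big)$$
uniformly over all replacements of $m$ observations. The $W_i$ are bounded, centred, independent and unaffected by the adversary. Thus, the bias $m/n$ and the threshold $\sqrt n$ of the fixed-dimensional theory persist in almost linear dimension. We know of no earlier estimator with this guarantee.

A one-step correction of a robust preliminary estimator does not suffice. Sample splitting gives no independence against an adversary who sees all the data, and the usual analysis leaves two remainders, of orders $\sqrt{pm}/n$ and $p/n$. We remove the first by making the statistic exactly stationary on the unobserved clean sample, with a Lagrange multiplier whose projections on the covariates are uniformly small. We remove the second with a randomized preliminary estimator whose error is almost exactly symmetric.

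Several ingredients have precedents. Spectral weights come from robust mean estimation (Diakonikolas et al., 2016) and were applied to covariates by Pensia et al. (2020). The multiplier is an adjoint correction in the sense of Pierce and Giles (2000), and a samplewise analogue of Neyman orthogonality (Chernozhukov et al., 2018). We control it by a leave-one-out argument, as in El Karoui (2018). The sensitivity of a coefficient to deletions is studied by Broderick et al. (2020) and Rubinstein and Hopkins (2024), and robust recovery in norm of clean sample means and least squares estimators by Chen et al. (2026). Our symmetric score derives from the exponential loss of Friedman et al. (2000).

Section 2 defines the estimators. Section 3 contains the reconstruction theorem and the rates, and Section 4 deals with the limit distribution and variable selection. All proofs are in the Appendix.

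## 2 Preliminaries: Contamination and robust estimators

Let $(y_i,x_i)\in\{0,1\}\times\mathbb R^p$, $1\le i\le n$, be independent copies of $(y,x)$, where
$$\mathbb P(y=1\mid x)=F(x^\top\beta_0),\qquad F(t)=\frac{e^t}{1+e^t}.$$
The dimension, the law of $x$, the parameter $\beta_0$ and the unit vector $v$ may depend on $n$. The information matrix is $J=\mathbb E[F'(x^\top\beta_0)xx^\top]$.

An *$m$-contamination* is any sample $(y_i^*,x_i^*)$ that differs from the clean one for at most $m$ indices. Only the starred sample is observed, and $m$ is unknown. Our bounds hold for all contaminations simultaneously, so the adversary may know the clean data and every auxiliary random number that we use.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The projection onto a convex set $\Theta$ is $\Pi_\Theta$, and $[u]_\tau$ is the projection of $u$ onto the ball of radius $\tau$ about the origin.

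We first describe a general procedure. Let $\xi_i$ collect the response and any auxiliary variables, with $(x_i,\xi_i)$ i.i.d. Let $g(\xi,\cdot):\mathbb R^r\to\mathbb R^r$ have Jacobian $\dot g$, let $f(\xi,\cdot):\mathbb R^r\to\mathbb R$ have gradient $\dot f$, and fix $U,V\in\mathbb R^{p\times r}$. For $\eta,\Lambda\in\mathbb R^{p\times r}$, define
$$G_n(\eta)=\frac1n\sum_{i}x_i\,g(\xi_i,\eta^\top x_i)^\top-U,\qquad S_n(\eta)=\langle V,\eta\rangle+\frac1n\sum_{i}f(\xi_i,\eta^\top x_i),$$
$$H_n^\tau(\eta,\Lambda)=\frac1n\sum_{i}x_i\Big\{\dot g(\xi_i,\eta^\top x_i)^\top[\Lambda^\top x_i]_\tau-\dot f(\xi_i,\eta^\top x_i)\Big\}^\top-V .$$
The aim is to recover the clean statistic $S_n(\widehat\eta)$, where $\widehat\eta$ is the zero of $G_n$ in a ball $\Theta$. The procedure uses constants $K$, $\kappa$ and $\tau$.

**Step 1.** Maximize $\sum_iw_i$ over $w\in[0,1]^n$ subject to $n^{-1}\sum_iw_ix_i^*x_i^{*\top}\preceq2K^2I$. Any feasible point whose value is within $1$ of the maximum will do. Let $G^*$ and $H^*$ be $G_n$ and $H_n^\tau$ computed from the starred sample, with the $i$-th summand multiplied by $w_i$.

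**Step 2.** Starting at the centre of $\Theta$, repeat $\eta\leftarrow\Pi_\Theta\{\eta-\kappa G^*(\eta)\}$ a total of $N=\lceil\kappa^{-2}\log n\rceil$ times. Call the result $\widetilde\eta$.

**Step 3.** Starting at $0$, repeat $\Lambda\leftarrow[\Lambda-\kappa H^*(\widetilde\eta,\Lambda)]_{\kappa\tau}$ a total of $N$ times. Call the result $\widetilde\Lambda$.

**Step 4.** Return
$$\widetilde S=\langle V,\widetilde\eta\rangle+\langle U,\widetilde\Lambda\rangle+\frac1n\sum_{i}\Big\{f(\xi_i^*,\widetilde\eta^\top x_i^*)-[\widetilde\Lambda^\top x_i^*]_\tau^\top\,g(\xi_i^*,\widetilde\eta^\top x_i^*)\Big\}.\tag{1}$$

The computation consists of one semidefinite program and $O(\log n)$ passes over the data.

We now specify the functions used to estimate $v^\top\beta_0$. Let $\chi$ be the odd function with $\chi(t)=t$ on $[0,1]$ and $\chi(t)=1+\tanh(t-1)$ for $t>1$. It is twice continuously differentiable, with $|\chi|\le2$ and $0<\chi'\le1$. For $R\ge4$, put $\chi_R(t)=R\chi(t/R)$. Define
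$$\psi(y,a,t)=\{F(a)-y\}\exp\{(y-\tfrac12)\chi(a-t)\},\qquad q(\vartheta,\zeta)=\frac{2\zeta+\vartheta}{1+\sqrt{1+2\vartheta\zeta+\vartheta^2}},$$
the latter for $|\vartheta|\le1/2$ and $|\zeta|\le1$. Note that $|\psi|<3$.

Attach to each index two independent auxiliary variables. The first, $\zeta$, is uniform on $(-1,1)$. The second, $d\in\{1,2,3\}$, has probabilities $\pi_1=\pi_2=1/R$ and $\pi_3=1-2/R$. Write $\xi=(y,d,\zeta)$ and $\iota_\ell=\mathbf 1\{d=\ell\}/\pi_\ell$. Take $r=3$, $\eta=(\alpha,\gamma,b)$, $U=(0,v,0)$, $V=(0,0,v)$ and
$$g(\xi,t)=\begin{pmatrix}A\,\iota_1\{F(t_1)-y\}\\ \iota_1F'(t_1)\chi_R(t_2)\\ \iota_2\,q\big(\psi(y,t_1,t_3)/6,\zeta\big)\end{pmatrix},\qquad f(\xi,t)=-\iota_3\,\chi_R(t_2)\,\psi(y,t_1,t_3),\tag{2}$$
where $A$ is a large constant. Here $\alpha$ is the maximum likelihood estimator from the first subsample, $\gamma$ estimates a bounded influence version of $J^{-1}v$, and $b$ is a randomized estimator of $\beta_0$. The statistic $S_n$ is a one-step correction of $v^\top b$. Its asymptotic variance is estimated by
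$$\widetilde\sigma^2=\frac1{n\pi_3}\sum_iF'(x_i^{*\top}\widetilde\alpha)\,\chi_R^2(x_i^{*\top}\widetilde\gamma).$$

### 2.1 Assumptions

The conditions on the model involve a known constant $K\ge1$ that does not depend on $n$.

**Z1** $\mathbb E\exp\{(u^\top x)^2/K^2\}\le2$ for every unit vector $u$.

**Z2** $\mathbb E\,xx^\top\succeq K^{-2}I$.

**Z3** $\|\beta_0\|\le K$.

For the general procedure we use the following conditions, with a known $L\ge1$.

**M1** The functions $f$ and $g$ are twice continuously differentiable in $t$. They, their first two derivatives, $U$ and $V$ have norm at most $L$.

**M2** The closed ball $\Theta$ lies in $\{\|\eta\|\le L\}$. It contains a point $\eta_0$, at distance at least $1/L$ from its boundary, with $\mathbb EG_n(\eta_0)=0$. For all $\eta\in\Theta$ and $\Delta\in\mathbb R^{p\times r}$,
$$\mathbb E\big[(\Delta^\top x)^\top\dot g(\xi,\eta^\top x)\,\Delta^\top x\big]\ge\|\Delta\|^2/L.$$

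**Remark 2.1.** The covariates need not be centred or symmetric, and their coordinates may be dependent. In particular, an intercept is allowed, and $x^\top\beta_0$ may be unbounded. Conditions M1 and M2 do not refer to the logistic model. For the system (2), they follow from Z1–Z3 (Lemma A.4).

## 3 Reconstruction and rates of convergence

Step 1 only limits second moments, and so Step 2 recovers $\widehat\eta$ up to $\sqrt{m/n}$. The next result shows that Steps 3 and 4 square this error.

**Theorem 3.1.** *Assume Z1, M1 and M2. There are positive constants $c,\kappa,C$, depending only on $K,L,r$, such that the following holds with probability at least $1-Cn^{-2}$ when $p\le cn$.*

*(a) $G_n$ has a unique zero $\widehat\eta$ in $\Theta$, and $\|\widehat\eta-\eta_0\|\le C\|G_n(\eta_0)\|$.*

*(b) For every $\tau\ge C\{1+\sqrt{\log n}\,\|\nabla S_n(\widehat\eta)\|\}$, every $m$ and every $m$-contamination,*
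$$\|\widetilde\eta-\widehat\eta\|\le C\sqrt{\frac{m+1}n},\qquad|\widetilde S-S_n(\widehat\eta)|\le C\tau\,\frac{m+1}n .$$

**Corollary 3.2.** *Assume Z1–Z3, and let $\widehat\beta^{\rm ML}$ be the maximum likelihood estimator of the clean sample. There are $c,C>0$ depending only on $K$, and a polynomial-time function $\widetilde\beta^{\rm ML}$ of the contaminated sample, with the following property. If $p\le cn$, then with probability at least $1-C/n$, for all $m$ and all $m$-contaminations,*
$$\max_{j\le p}|\widetilde\beta_j^{\rm ML}-\widehat\beta_j^{\rm ML}|\le C\sqrt{\log n}\,\frac{m+1}{n}.$$

**Remark 3.1.** Limit theorems at scale $n^{-1/2}$ for the coordinates of $\widehat\beta^{\rm ML}$ therefore transfer to samples with $o(\sqrt{n/\log n})$ outliers. This includes those of Sur and Candès (2019) when $\lim p/n$ is small enough.

Theorem 3.1 also covers the root near $\beta_0$ of a Bianco–Yohai equation, for which $g=\{F(t)-y\}\nu(t)$, provided that $\nu$ is positive and M1 holds. Condition M2 then holds on a small ball $\Theta$ about $\beta_0$, by (A.8) below and the Lipschitz continuity of the expected Jacobian. This ball is unknown, but the proof allows Step 2 to use any smaller ball inside it that contains $\widehat\eta$. When $(p+m)/n$ is small, one may take half the radius and centre the ball at the output of Step 2 for maximum likelihood.

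The maximum likelihood estimator is itself biased in high dimension. The system (2) removes this bias, and also the factor $\sqrt{\log n}$. By Lemma A.4, for $R$ at least some $R_0=R_0(K)$ there is a unique $\gamma_0$ such that
$$\mathbb E\big[F'(x^\top\beta_0)\chi_R(x^\top\gamma_0)\,x\big]=v.\tag{3}$$
Put
$$W_i=\iota_{3,i}\,\chi_R(x_i^\top\gamma_0)\{y_i-F(x_i^\top\beta_0)\},\qquad\sigma^2=\mathbb EW_i^2 .$$
These variables are centred and bounded by $4R$. The same lemma gives
$$\big|\sigma^2/(v^\top J^{-1}v)-1\big|\le C(K)/R\le1/2.\tag{4}$$

**Theorem 3.3.** *Assume Z1–Z3 and $R\ge R_0$. One can choose $A,\kappa,\tau$, the radius of a ball $\Theta$ centred at $0$, and constants $c,C>0$, all depending only on $K$ and $R$, so that the estimator defined by (1) and (2) has the following property. If $p\log n\le cn$ and $s\ge1$, then with probability at least $1-Ce^{-s^2}-Cn^{-2}$, for all $m$ and all $m$-contaminations,*
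$$\Big|\widetilde S-v^\top\beta_0-\frac1n\sum_{i=1}^nW_i\Big|\le C\,\frac{s\sqrt{p+\log n}+m}{n},\qquad|\widetilde\sigma^2-\sigma^2|\le C\sqrt{\frac{p+\log n+m}{n}} .$$
*In particular, $\widetilde S-v^\top\beta_0=O_{\mathbb P}(n^{-1/2}+m/n)$.*

The term $n^{-1/2}$ is unavoidable already in a one-parameter submodel. The other term is unavoidable for every design.

**Theorem 3.4.** *Fix any law of $x$ satisfying Z1, and any estimator $T$, possibly randomized.*

*(a) For $1\le m\le n$, there is $\beta_0$ satisfying Z3 such that, with probability at least $3/8$, some $m$-contamination gives $|T-v^\top\beta_0|\ge m/(2Kn)$.*

*(b) If $\limsup m/\sqrt n>0$, then $\sqrt n(T-v^\top\beta_0)$ cannot be asymptotically centred normal with bounded variance for all sequences of parameters satisfying Z3 and all $m$-contaminations.*

## 4 Variable selection and asymptotic distribution

In this section $m=m_n$, and the contamination is produced by an arbitrary mechanism.

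**Theorem 4.1.** *Assume Z1–Z3, $p\log n/n\to0$ and $m/\sqrt n\to0$.*

*(a) For each fixed $R\ge R_0$, $\;\sqrt n\,(\widetilde S-v^\top\beta_0)/\widetilde\sigma\xrightarrow{D}N(0,1)$.*

*(b) There is a sequence $R_n\to\infty$, depending only on $K$ and the sequences $p$ and $m$, for which the conclusion of (a) holds and $\widetilde\sigma^2/(v^\top J^{-1}v)\to1$ in probability. Hence $\widetilde S$ attains the information bound of the uncontaminated model.*

For variable selection, fix $R\ge R_0$ and let $\widetilde\beta_j$ be the estimator $\widetilde S$ for the $j$-th coordinate vector. Put $\mathcal A=\{j:\beta_{0,j}\ne0\}$ and $\widetilde{\mathcal A}=\{j:|\widetilde\beta_j|>\lambda_n\}$.

**Corollary 4.2.** *Assume Z1–Z3 and $p\log n/n\to0$, and let $\rho_n=\sqrt{\log n/n}+m/n$.*

*(a) $\max_j|\widetilde\beta_j-\beta_{0,j}|=O_{\mathbb P}(\rho_n)$.*

*(b) If $\lambda_n/\rho_n\to\infty$ and $\min_{j\in\mathcal A}|\beta_{0,j}|\ge2\lambda_n$, then $\mathbb P(\widetilde{\mathcal A}=\mathcal A)\to1$.*

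*(c) If, in addition, $m/\sqrt n\to0$ and $v$ is supported on $\mathcal A$, then the estimator recomputed from the selected covariates satisfies Theorem 4.1 with the information matrix of the true submodel.*

Thus the oracle property holds with up to $o(n/\log n)$ active covariates and $o(\sqrt n)$ outliers. The last result covers the elliptical designs of Bianco, Boente and Chebi (2022), which are scale mixtures of normals and may have only two moments.

**Corollary 4.3.** *Replace Z1 and Z2 by the following condition: $x=\omega\,\Gamma^{1/2}z$, where $z\sim N(0,I)$, the variable $\omega>0$ is independent of $z$ and has a fixed law with $\mathbb E\omega^2<\infty$, and the eigenvalues of $\Gamma$ stay bounded away from $0$ and $\infty$. Set $x_i^*$ to zero whenever $\|x_i^*\|^2>D_np$. Then Theorem 4.1(b) holds for suitable $D_n,R_n\to\infty$.*

**Remark 4.1.** The direction $v$ must be chosen independently of the data, the estimator is randomized, and we have not optimized the constants. Theorem 3.4 shows that the condition on $m$ is sharp. We do not claim that the logarithm in the condition on $p$ is necessary.

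## A Appendix

The constants $c,C$ may change from line to line. We may assume that $n$ is large, since otherwise the probability bounds are trivial.

We use Hoeffding's and Bernstein's inequalities and the following standard consequence (Vershynin, 2018, Chapters 2 and 4). Let $z_i\in\mathbb R^k$ be i.i.d. and satisfy Z1 with some constant. For $k\le n$ and $1\le s\le n$, each of
$$\Big\|\frac1n\sum_iz_i-\mathbb Ez_1\Big\|,\qquad\Big\|\frac1n\sum_iz_iz_i^\top-\mathbb Ez_1z_1^\top\Big\|_{\rm op},\qquad\frac{\|z_1\|}{\sqrt n}\tag{A.1}$$
is at most $C\sqrt{(k+s)/n}$ with probability at least $1-2e^{-s}$.

In particular, for $p\le cn$ we have $n^{-1}\sum_ix_ix_i^\top\preceq2K^2I$ with probability at least $1-2e^{-cn}$. In that case, for all matrices $\Delta$ and vectors $k_i$,
$$\frac1n\sum_i\|\Delta^\top x_i\|^2\le2K^2\|\Delta\|^2,\qquad\Big\|\frac1n\sum_ix_ik_i^\top\Big\|^2\le\frac{2K^2}n\sum_i\|k_i\|^2.\tag{A.2}$$
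Also, Z1 and Jensen's inequality give $\mathbb E\exp\{\|\Delta^\top x\|^2/(K^2\|\Delta\|^2)\}\le2$.

### A.1 Proofs of the results in Section 3

**Lemma A.1.** *Assume Z1. Suppose that, for $t,t'\in\mathbb R^k$,*
$$|\varphi(\xi,t)|\le B(1+\|t\|^2),\qquad|\varphi(\xi,t)-\varphi(\xi,t')|\le B(1+\|t\|+\|t'\|)^2\|t-t'\|.$$
*For each $\delta>0$ there is $c=c(K,B,k,\delta)>0$ such that, if $p\le cn$, then with probability at least $1-Ce^{-cn}$,*
$$\sup_{\|\eta\|\le B}\Big|\frac1n\sum_i\varphi(\xi_i,\eta^\top x_i)-\mathbb E\varphi(\xi,\eta^\top x)\Big|\le\delta .$$

*Proof.* Write $P_n$ and $P$ for the empirical and true means. For $M\ge1$, let $\varphi_1(\xi,t)=\varphi(\xi,[t]_{2M})$ and $\ell(t)=(\|t\|-M)_+$. Then $\varphi_1$ is bounded and Lipschitz, and $|\varphi-\varphi_1|\le16B\ell^2$. Given $\delta'>0$, choose $M$ so that $P\ell^2\le\delta'$ for all $\|\eta\|\le B$.

The ball has an $\epsilon$-net with at most $(1+2B/\epsilon)^{pk}$ points. If $p/n$ is small enough, Hoeffding's and Bernstein's inequalities give $|(P_n-P)\varphi_1|\le\delta'$ and $P_n\ell^2\le2\delta'$ on the whole net, with the stated probability. By (A.2), both $(P_n-P)\varphi_1$ and $(P_n\ell^2)^{1/2}$ are Lipschitz in $\eta$, with constants free of $n$, $p$ and $\epsilon$. For small $\epsilon$, the two bounds therefore extend to the ball at the cost of a factor $2$. Take $\delta'=\delta/(2+80B)$. ∎

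**Lemma A.2.** *Let $H$ be an $\ell$-Lipschitz vector field on a closed ball $\mathcal C$ of diameter $D$, and let $\mu>0$.*

*(a) Suppose that $\langle H(z)-H(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ on $\mathcal C$, and that $z_1\in\mathcal C$ is farther than $\|H(z_1)\|/\mu$ from the boundary. Then $H$ has a unique zero $z_0$ in $\mathcal C$, and $\|z_0-z_1\|\le\|H(z_1)\|/\mu$.*

*(b) Suppose that $H(z_0)=0$ for some $z_0\in\mathcal C$, and that on $\mathcal C$ we have $\langle H(z),z-z_0\rangle\ge\mu\|z-z_0\|^2$ and $\|H^*-H\|\le e$. If $\kappa\le\min(\mu,\mu/\ell^2)$, then $\lceil\kappa^{-2}\log n\rceil$ iterations of $z\leftarrow\Pi_{\mathcal C}\{z-\kappa H^*(z)\}$, started in $\mathcal C$, end within $2e/\mu+Dn^{-1/2}$ of $z_0$.*

*Proof.* (a) By Brouwer's theorem, $z\mapsto\Pi_{\mathcal C}\{z-H(z)\}$ has a fixed point $z_0$. It satisfies $\langle H(z_0),z_1-z_0\rangle\ge0$, so $\mu\|z_0-z_1\|^2\le\|H(z_1)\|\,\|z_0-z_1\|$. Hence $z_0$ is interior, and $H(z_0)=0$. Uniqueness follows from monotonicity.

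(b) We have $\|z-\kappa H(z)-z_0\|^2\le(1-\kappa\mu)\|z-z_0\|^2$. Each iteration thus multiplies the distance to $z_0$ by at most $1-\kappa\mu/2$ and adds at most $\kappa e$. ∎

Under the assumptions of Theorem 3.1, put $\mu=1/(4L)$. Let $\mathcal E$ be the event on which $n^{-1}\sum_ix_ix_i^\top\preceq2K^2I$, $\max_i\|x_i\|^2\le\delta n$, $\|G_n(\eta_0)\|\le\delta$ and, for all $\eta\in\Theta$ and all $\Delta$,
$$\frac1n\sum_i(\Delta^\top x_i)^\top\dot g(\xi_i,\eta^\top x_i)\Delta^\top x_i\ge2\mu\|\Delta\|^2,\tag{A.3}$$
$$\frac Ln\sum_i\|\Delta^\top x_i\|\big(\|\Delta^\top x_i\|-M\|\Delta\|\big)_+\le\mu\|\Delta\|^2.\tag{A.4}$$
Here $\delta$ is a small constant fixed below. The constant $M$ is so large that the left side of (A.4) has mean at most $\mu\|\Delta\|^2/2$.

Apply (A.1), and Lemma A.1 with the functions $(t,u)\mapsto u^\top\dot g(\xi,t)u$ and $u\mapsto\|u\|(\|u\|-M)_+$. This gives $\mathbb P(\mathcal E)\ge1-Ce^{-cn}$ for $p\le cn$.

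On $\mathcal E$, M1 and (A.2) show that $G_n$, $\nabla S_n$ and $\Lambda\mapsto H_n^\tau(\eta,\Lambda)$ are $C$-Lipschitz. They also give, for $\tau\le\infty$,
$$\|H_n^\tau(\eta,\Lambda)-H_n^\tau(\eta',\Lambda)\|\le C\Big(1+\max_i\|[\Lambda^\top x_i]_\tau\|\Big)\|\eta-\eta'\|.\tag{A.5}$$
For small $\delta$, (A.3) and Lemma A.2(a) prove Theorem 3.1(a) on $\mathcal E$.

Observe that $H_n^\infty(\eta,\Lambda)$ is the gradient in $\eta$ of $\langle\Lambda,G_n(\eta)\rangle-S_n(\eta)$. By (A.3), the linear equation $H_n^\infty(\widehat\eta,\Lambda)=0$ has a unique solution $\widehat\Lambda$, and
$$\|\widehat\Lambda\|\le\|\nabla S_n(\widehat\eta)\|/(2\mu).\tag{A.6}$$

**Lemma A.3.** *If $\delta$ is small enough, then on $\mathcal E$, outside an event of probability $2n^{-3}$,*
$$B:=\max_i\|\widehat\Lambda^\top x_i\|\le1+4K\sqrt{\log n}\,\|\widehat\Lambda\|.$$

*Proof.* Use the superscript $(j)$ when the $j$-th summand is omitted and the divisor $n$ is kept. Let $(\widehat\eta^{(j)},\widehat\Lambda^{(j)})$ be the unique solution of the corresponding equations with $\widehat\eta^{(j)}\in\Theta$. If there is no unique solution, put $\widehat\Lambda^{(j)}=0$. Since $\widehat\Lambda^{(j)}$ is independent of $x_j$, outside an event of probability $2n^{-3}$ we have
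$$\|\widehat\Lambda^{(j)\top}x_j\|\le2K\sqrt{\log n}\,\|\widehat\Lambda^{(j)}\|\quad\text{for all }j.$$

On $\mathcal E$, omitting a summand changes the left side of (A.3) by at most $L\delta\|\Delta\|^2\le\mu\|\Delta\|^2$. It changes $G_n$ by at most $L\|x_j\|/n$. By Lemma A.2(a), the leave-one-out solutions exist and are unique, and
$$\mu\|\widehat\eta-\widehat\eta^{(j)}\|\le\|G_n^{(j)}(\widehat\eta)\|\le L\|x_j\|/n.$$
Using (A.5) and $H_n^\infty(\widehat\eta,\widehat\Lambda)=0$, we get
$$\mu\|\widehat\Lambda-\widehat\Lambda^{(j)}\|\le\|H_n^{\infty,(j)}(\widehat\eta^{(j)},\widehat\Lambda)\|\le C(1+B)\|x_j\|/n,$$
where $C$ does not depend on $\delta$. Therefore
$$\begin{aligned}\|\widehat\Lambda^\top x_j\|&\le2K\sqrt{\log n}\,\|\widehat\Lambda\|+\big(2K\sqrt{\log n}+\|x_j\|\big)\|\widehat\Lambda-\widehat\Lambda^{(j)}\|\\&\le2K\sqrt{\log n}\,\|\widehat\Lambda\|+C(\sqrt\delta+\delta)(1+B).\end{aligned}$$
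Choose $\delta$ with $C(\sqrt\delta+\delta)\le1/2$ and take the maximum over $j$. ∎

*Proof of Theorem 3.1.* It remains to prove (b). We work on the event of Lemma A.3, where the argument is deterministic. Fix $\kappa\le1/(4M)$ small enough for Lemma A.2(b). By (A.6) and Lemma A.3, the condition on $\tau$ ensures that
$$\tau\ge1,\qquad\|\widehat\Lambda\|\le\kappa\tau,\qquad\max_i\|\widehat\Lambda^\top x_i\|\le\tau/2 .$$
Let $O$ be the set of altered indices, and put $\varepsilon=(m+1)/n$.

*The weights.* The indicator of $O^c$ is feasible in Step 1, so $\sum_i(1-w_i)\le m+1$. Let $k_i$ and $k_i^*$ be vectors of norm at most $k$ that agree outside $O$. Then
$$\sum_iw_ix_i^*k_i^{*\top}-\sum_ix_ik_i^\top=\sum_{i\in O}w_ix_i^*k_i^{*\top}-\sum_{i\in O}x_ik_i^\top-\sum_{i\notin O}(1-w_i)x_ik_i^\top .$$
The inequalities (A.2) also hold for the vectors $\sqrt{w_i}\,x_i^*$. Applying them to the three sums gives
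$$\Big\|\frac1n\sum_iw_ix_i^*k_i^{*\top}-\frac1n\sum_ix_ik_i^\top\Big\|\le3\sqrt2\,Kk\sqrt\varepsilon.\tag{A.7}$$
Hence $\|G^*-G_n\|\le C\sqrt\varepsilon$ everywhere, and Lemma A.2(b) yields $\|\widetilde\eta-\widehat\eta\|\le C\sqrt\varepsilon$.

*The multiplier.* Let $\|\Lambda\|\le\kappa\tau$, $\Delta=\Lambda-\widehat\Lambda$ and $e_i=[\Lambda^\top x_i]_\tau-\Lambda^\top x_i$. Then
$$\|e_i\|\le\big(\|\Delta^\top x_i\|-\tau/2\big)_+\le\|\Delta^\top x_i\|^2/(2\tau).$$
Since $M\|\Delta\|\le2M\kappa\tau\le\tau/2$, the bounds (A.3) and (A.4) give
$$\langle H_n^\tau(\widehat\eta,\Lambda),\Delta\rangle=\frac1n\sum_i(\Delta^\top x_i+e_i)^\top\dot g(\xi_i,\widehat\eta^\top x_i)\,\Delta^\top x_i\ge\mu\|\Delta\|^2 .$$
Moreover, $H_n^\tau(\widehat\eta,\widehat\Lambda)=0$. By (A.5) and (A.7), $\|H^*(\widetilde\eta,\Lambda)-H_n^\tau(\widehat\eta,\Lambda)\|\le C\tau\sqrt\varepsilon$. Lemma A.2(b) now gives $\|\widetilde\Lambda-\widehat\Lambda\|\le C\tau\sqrt\varepsilon$.

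*The statistic.* We pass from (1) to $S_n(\widehat\eta)$ in four moves, each costing at most $C\tau\varepsilon$.

1. Replace the starred sample by the clean one. At most $m$ summands change, and each is bounded by $L(1+\tau)$.
2. Remove the truncation. By the bound on $e_i$ and (A.2), this costs at most $C\|\widetilde\Lambda-\widehat\Lambda\|^2/\tau$. The result is $S_n(\widetilde\eta)-\langle\widetilde\Lambda,G_n(\widetilde\eta)\rangle$.
3. Replace $\widetilde\Lambda$ by $\widehat\Lambda$. Since $G_n(\widehat\eta)=0$, this costs at most $C\|\widetilde\Lambda-\widehat\Lambda\|\,\|\widetilde\eta-\widehat\eta\|$.
4. Replace $\widetilde\eta$ by $\widehat\eta$. The function $S_n(\eta)-\langle\widehat\Lambda,G_n(\eta)\rangle$ has value $S_n(\widehat\eta)$ and zero gradient at $\widehat\eta$. Its Hessian has operator norm at most $C\tau$, by M1, (A.2) and $\max_i\|\widehat\Lambda^\top x_i\|\le\tau/2$. So the cost is at most $C\tau\|\widetilde\eta-\widehat\eta\|^2$. ∎

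Under Z1 and Z2, if $h$ is a positive continuous function and $\|\eta\|\le B$, then
$$\mathbb E\big[h(\eta^\top x)\,xx^\top\big]\succeq c(K,B,h)\,I.\tag{A.8}$$
Indeed, for unit $u$, the Cauchy–Schwarz and Markov inequalities give $\mathbb E[(u^\top x)^2\mathbf 1\{\|\eta^\top x\|>M\}]\le C/M$. This is below $K^{-2}/2$ for large $M$, and $h$ is bounded below on the ball of radius $M$. In particular, $c(K)I\preceq J\preceq K^2I/4$.

*Proof of Corollary 3.2.* Take $r=1$, $g=F(t)-y$, $f=0$, $U=0$ and $\Theta=\{\|\eta\|\le K+1\}$. Condition M2 follows from (A.8). Let $V$ be a coordinate vector, so that $\|\nabla S_n\|=1$. Apply Theorem 3.1 with $\tau$ a large multiple of $\sqrt{\log n}$, and take a union bound over the coordinates. ∎

We turn to the system (2). From now on, constants depend on $K$ and $R$ unless otherwise indicated. Two identities will be used.

First, $F(a)e^{-a/2}=\{1-F(a)\}e^{a/2}=\sqrt{F'(a)}$. Hence, if $y$ is Bernoulli with mean $F(\theta)$ and $|a-t|\le1$,
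$$\mathbb E\,\psi(y,a,t)=2\sqrt{F'(a)F'(\theta)}\,\sinh\frac{t-\theta}2,\tag{A.9}$$
which is odd in $t-\theta$.

Second, $q=q(\vartheta,\zeta)$ is the solution in $[-1,1]$ of $q+\vartheta(q^2-1)/2=\zeta$. Consequently,
$$q(-\vartheta,-\zeta)=-q(\vartheta,\zeta),\qquad\partial_\vartheta q=\frac{1-q^2}{2(1+\vartheta q)},\qquad\partial_\zeta q=\frac1{1+\vartheta q}\le2.\tag{A.10}$$
For uniform $\zeta$, the variable $q(\vartheta,\zeta)$ has density $z\mapsto(1+\vartheta z)/2$ on $(-1,1)$, and mean $\vartheta/3$. What matters is that this density is affine in $\vartheta$.

**Lemma A.4.** *Under Z1–Z3 and for $R\ge R_0(K)$, equation (3) has a unique solution, $\|\gamma_0\|\le C(K)$, and (4) holds. For a suitable $A$ and a suitable ball $\Theta$ centred at $0$, the system (2) satisfies M1 and M2 with $\eta_0=(\beta_0,\gamma_0,\beta_0)$ and $L=L(K,R)$. Moreover, $\mathbb E\nabla S_n(\eta_0)=0$.*

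*Proof.* The left side of (3) is strictly monotone in $\gamma$, which gives uniqueness. Let $\gamma_*=J^{-1}v$. Since $|\chi_R(t)-t|\le t^2/R$, the left side at $\gamma_*$ is within $C(K)/R$ of $v$. For large $R$, its Jacobian is at least $J/2$ on the unit ball about $\gamma_*$. Lemma A.2(a) gives a solution with $\|\gamma_0-\gamma_*\|\le C(K)/R$. Thus $\chi_R(x^\top\gamma_0)$ is within $C(K)/R$ of $x^\top\gamma_*$ in $L^2$, and (4) follows.

Take for $\Theta$ a ball whose radius exceeds the resulting bound on $\|\eta_0\|$ by one. Condition M1 is immediate. The equality $\mathbb EG_n(\eta_0)=0$ follows from (3) and $\psi(y,\theta,\theta)=F(\theta)-y$.

Given $x$, the diagonal entries of $\dot g$ have means at least
$$AF'(t_1),\qquad F'(t_1)\chi'(t_2/R),\qquad F'(t_1)\chi'(t_1-t_3)/(36e).$$
The only other nonzero entries lie in the first column, and they are bounded independently of $A$. By (A.8), the quadratic form in M2 is at least
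$$cA\|\Delta_1\|^2+c\|\Delta_2\|^2+c\|\Delta_3\|^2-C\|\Delta_1\|(\|\Delta_2\|+\|\Delta_3\|),$$
where the $\Delta_j$ are the columns of $\Delta$. For large $A$, this is at least $c\|\Delta\|^2/2$.

Finally, (A.9) gives $\mathbb E[\dot f(\xi,\eta_0^\top x)\mid x]=(0,0,-\chi_R(x^\top\gamma_0)F'(x^\top\beta_0))^\top$. Together with (3), this proves the last claim. ∎

Put $\delta_n=\sqrt{(p+\log n)/n}$. Under the hypothesis of Theorem 3.3, we may take $\delta_n^2\log n$ as small as we wish. By (A.1), Lemma A.4, Theorem 3.1(a) and the Lipschitz continuity of $\nabla S_n$, with probability at least $1-Cn^{-2}$,
$$\|\widehat\eta-\eta_0\|\le C\delta_n,\qquad\|\nabla S_n(\widehat\eta)\|\le C\delta_n.\tag{A.11}$$

Define $\widehat\alpha$, $\widehat\gamma$ and $\widehat b$ successively as the unique zeros in $\mathbb R^p$ of the three columns of $G_n$, with value $0$ if there is no unique zero. Each column is the gradient of a convex function of its own variable. So, by (A.3), $\widehat\eta=(\widehat\alpha,\widehat\gamma,\widehat b)$ on $\mathcal E$, and we use this as the definition of $\widehat\eta$ elsewhere. Then $(\widehat\alpha,\widehat\gamma)$ depends only on the observations with $d_i=1$, and $\widehat b$ only on those with $d_i\le2$.

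The next lemma says that the law of a monotone $M$-estimator depends only on the one-point distributions of its scores. For $p=1$, this is a classical observation (Huber, 1981, Chapter 3).

**Lemma A.5.** *Let the fixed vectors $x_1,\dots,x_k$ span $\mathbb R^p$. Let $Q_1,\dots,Q_k$ be independent random increasing homeomorphisms of $\mathbb R$, and let $\bar Q_1,\dots,\bar Q_k$ be another such family. Suppose that $Q_i(t)$ and $\bar Q_i(t)$ have the same law for each $i$ and each fixed $t$. Then the zeros of $\sum_iQ_i(x_i^\top u)x_i$ and $\sum_i\bar Q_i(x_i^\top u)x_i$ have the same law.*

*Proof.* Both maps are gradients of strictly convex coercive functions, so each has a unique zero. Add $\epsilon u$ to both maps. The new zeros converge to the old ones as $\epsilon\downarrow0$, so it suffices to treat $\epsilon>0$. Take the two families to be independent of each other, and exchange one score at a time.

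Fix $j$, and condition on the other scores, which we denote by $Q_i$ whichever family they come from. For $z\in\mathbb R$, let $u(z)$ solve
$$\epsilon u+\sum_{i\ne j}Q_i(x_i^\top u)x_i+zx_j=0.$$
By strong monotonicity, $u(z)$ is continuous and $t(z)=x_j^\top u(z)$ is nonincreasing. The zero of the full map is $u(\widehat z)$, where $\widehat z$ is the unique root of the strictly increasing function $z-Q_j(t(z))$. Therefore, conditionally,
$$\mathbb P(\widehat z\le z)=\mathbb P\{Q_j(t(z))\le z\}.$$
Under the conditioning, $t(z)$ is not random. Hence this probability is unchanged when $\bar Q_j$ replaces $Q_j$. ∎

**Lemma A.6.** *Let $\mathcal F$ be generated by all the $d_i$, all the $x_i$, and the $y_i$ with $d_i=1$. Let $\varphi:\mathbb R^p\to\mathbb R$ be an $\mathcal F$-measurable random function that is odd and $1$-Lipschitz. Under the assumptions of Theorem 3.3,*
$$\mathbb P\big\{|\varphi(\widehat b-\beta_0)|>Cs/\sqrt n\big\}\le2e^{-s^2}+Cn^{-2}.$$

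*Proof.* Write $\mathcal I=\{i:d_i=2\}$, $\theta_i=x_i^\top\beta_0$ and $a_i=x_i^\top\widehat\alpha$. Let $\mathcal Z$ be the set of $\zeta\in(-1,1)^{\mathcal I}$ such that
$$\frac1n\sum_{i\in\mathcal I}F'(\theta_i)\mathbf 1\{|\zeta_i|\le1/2\}\,x_ix_i^\top\succeq\frac J{4R}.$$
This set is symmetric. For the random vector $\zeta$, the matrix on the left has unconditional mean $J/(2R)$, so (A.1) gives $\mathbb P(\zeta\notin\mathcal Z)\le Cn^{-2}$.

With probability at least $1-Cn^{-2}$, the following $\mathcal F$-measurable statements hold: (A.2) is valid, the $x_i$ with $i\in\mathcal I$ span $\mathbb R^p$, $\max_i\|x_i\|\le C\sqrt n\,\delta_n$, and $\max_{i\in\mathcal I}|a_i-\theta_i|\le1/2$. For the last one, note that $\widehat\alpha$ is independent of these $x_i$ given the $d_i$, and use (A.11), Z1 and the smallness of $\delta_n^2\log n$. We condition on $\mathcal F$ and assume these statements.

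*Removing the responses.* Write $t^\circ=[t]_{1/2}$. For $i\in\mathcal I$, define
$$Q_i(t)=q\big(\psi(y_i,a_i,\theta_i+t^\circ)/6,\ \zeta_i\big)+t-t^\circ,$$
$$\bar Q_i(t,\zeta_i)=q\Big(\tfrac13\sqrt{F'(a_i)F'(\theta_i)}\,\sinh(t^\circ/2),\ \zeta_i\Big)+t-t^\circ .$$
Both are increasing homeomorphisms in $t$. By (A.9), the first argument of $q$ in $\bar Q_i$ is the mean of that in $Q_i$. The density of $q(\vartheta,\zeta_i)$ is affine in $\vartheta$, so $Q_i(t)$ and $\bar Q_i(t,\zeta_i)$ have the same law. By Lemma A.5, the corresponding zeros $T$ and $\bar T(\zeta)$ have the same law. By (A.10), $\bar T(-\zeta)=-\bar T(\zeta)$.

*A Lipschitz bound.* If $|\zeta_i|\le1/2$, then $|q|\le3/4$. Also, $F'(a_i)\ge e^{-1/2}F'(\theta_i)$. By (A.10), the slope of $\bar Q_i$ in $t$ is therefore everywhere at least $cF'(\theta_i)\mathbf 1\{|\zeta_i|\le1/2\}$.

Let $\zeta,\zeta'\in\mathcal Z$, and put $\Delta=\bar T(\zeta)-\bar T(\zeta')$, $t_i=x_i^\top\bar T(\zeta)$ and $t_i'=x_i^\top\bar T(\zeta')$. Using both estimating equations, then (A.10) and (A.2), we obtain
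$$\begin{aligned}cn\|\Delta\|^2&\le\sum_{i\in\mathcal I}\{\bar Q_i(t_i,\zeta_i)-\bar Q_i(t_i',\zeta_i)\}\,x_i^\top\Delta\\&=\sum_{i\in\mathcal I}\{\bar Q_i(t_i',\zeta_i')-\bar Q_i(t_i',\zeta_i)\}\,x_i^\top\Delta\le C\sqrt n\,\|\zeta-\zeta'\|\,\|\Delta\|.\end{aligned}$$
Thus $\varphi\circ\bar T$ is odd and $Cn^{-1/2}$-Lipschitz on $\mathcal Z$.

*Concentration.* Extend $\varphi\circ\bar T$ from $\mathcal Z$ to the whole space with the same Lipschitz constant, and take the odd part. The resulting function still agrees with $\varphi\circ\bar T$ on $\mathcal Z$, and it has mean zero. The uniform vector $\zeta$ is a $1$-Lipschitz image of a standard Gaussian vector. The Gaussian concentration inequality then gives
$$\mathbb P\big\{|\varphi(\bar T)|>Cs/\sqrt n,\ \zeta\in\mathcal Z\mid\mathcal F\big\}\le2e^{-s^2}.$$

Apply this bound also to $u\mapsto x_i^\top u/\|x_i\|$, for each nonzero $x_i$ with $i\in\mathcal I$, taking $s^2=3\log n$. Outside conditional probability $2e^{-s^2}+2n^{-2}+\mathbb P(\zeta\notin\mathcal Z\mid\mathcal F)$, we get
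$$|\varphi(\bar T)|\le Cs/\sqrt n,\qquad\max_{i\in\mathcal I}|x_i^\top\bar T|\le C\delta_n\sqrt{\log n}\le1/2.$$
By equality in law, the same holds for $T$. When $\max_{i\in\mathcal I}|x_i^\top T|\le1/2$, the vector $\beta_0+T$ is a zero of the third column of $G_n$. That column is strictly monotone in $b$, so $\beta_0+T=\widehat b$. Taking expectations completes the proof. ∎

*Proof of Theorem 3.3.* By (A.11), $\sqrt{\log n}\,\|\nabla S_n(\widehat\eta)\|\le1$. Theorem 3.1 therefore applies with a constant $\tau$, and gives $|\widetilde S-S_n(\widehat\eta)|\le C(m+1)/n$ for all contaminations. It remains to expand the clean statistic.

Let $k_i(\eta)=-\chi_R(x_i^\top\gamma)\psi(y_i,x_i^\top\alpha,x_i^\top b)$ and $\bar k(\eta)=\mathbb Ek_1(\eta)$, so that $\bar k(\eta_0)=0$. Then
$$S_n(\widehat\eta)-v^\top\beta_0-\frac1n\sum_iW_i=E_1+E_2+E_3,$$
where
$$E_1=\frac1n\sum_i\iota_{3,i}\{k_i(\widehat\eta)-k_i(\eta_0)-\bar k(\widehat\eta)\},\qquad E_2=\Big(\frac1n\sum_i\iota_{3,i}-1\Big)\bar k(\widehat\eta),$$
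$$E_3=v^\top(\widehat b-\beta_0)+\bar k(\widehat\eta).$$

We work on the event $\|\widehat\eta-\eta_0\|\le C\delta_n$. Condition on the $d_i$ and the first two subsamples. Since $|k_i(\widehat\eta)-k_i(\eta_0)|\le C\|(\widehat\eta-\eta_0)^\top x_i\|$, the summands of $E_1$ are independent, centred and sub-Gaussian with scale $C\delta_n$. The same inequality gives $|\bar k(\widehat\eta)|\le C\delta_n$. Hoeffding's inequality, applied conditionally to $E_1$ and unconditionally to the $\iota_{3,i}$, yields $|E_1|+|E_2|\le Cs\delta_n/\sqrt n$ outside probability $4e^{-s^2}$.

For $E_3$, let $\mathbb E_x$ integrate over a new covariate, and define
$$\varphi_0(u)=v^\top u-2\,\mathbb E_x\Big[\chi_R(x^\top\widehat\gamma)\sqrt{F'(x^\top\widehat\alpha)F'(x^\top\beta_0)}\,\sinh\frac{\chi(x^\top u)}2\Big].$$
By Z1, both $|x^\top(\widehat\alpha-\beta_0)|$ and $|x^\top(\widehat b-\beta_0)|$ are at most $1/2$, except on a set of $x$ of probability at most $4e^{-c/\delta_n^2}\le n^{-2}$. All integrands are bounded, so (A.9) gives $|E_3-\varphi_0(\widehat b-\beta_0)|\le Cn^{-2}$.

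The function $\varphi_0$ is odd and $\mathcal F$-measurable. Its gradient is
$$v-\mathbb E_x\Big[\chi_R(x^\top\widehat\gamma)\sqrt{F'(x^\top\widehat\alpha)F'(x^\top\beta_0)}\,\cosh\Big(\frac{\chi(x^\top u)}2\Big)\chi'(x^\top u)\,x\Big].$$
This expression is $C$-Lipschitz in $(\widehat\alpha,\widehat\gamma,u)$, and by (3) it vanishes at $(\beta_0,\gamma_0,0)$. Hence $u\mapsto\varphi_0([u]_{C\delta_n})$ is odd and $C'\delta_n$-Lipschitz whenever $(\widehat\alpha,\widehat\gamma)$ is within $C\delta_n$ of $(\beta_0,\gamma_0)$. Replace it by $0$ otherwise. Lemma A.6 gives $|E_3|\le Cs\delta_n/\sqrt n$ outside probability $2e^{-s^2}+Cn^{-2}$. This proves the expansion.

For $\widetilde\sigma^2$, passing to the clean sample costs at most $Cm/n$. By (A.2), passing from $\widetilde\eta$ to $\eta_0$ costs at most $C\|\widetilde\eta-\eta_0\|\le C(\delta_n+\sqrt{m/n})$. What remains is an average of bounded i.i.d. variables with mean $\sigma^2$, and Hoeffding's inequality applies. ∎

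*Proof of Theorem 3.4.* Put $\delta=m/(Kn)$. Generate two samples, with parameters $0$ and $\delta v$, from the same covariates and the same uniform variables. Each response differs between them with probability at most $\delta\,\mathbb E|v^\top x|/4\le m/(4n)$. By Markov's inequality, with probability at least $3/4$ the first sample is an $m$-contamination of both. The value of $T$ on it is at distance at least $\delta/2$ from $0$ or from $\delta$. This proves (a).

For (b), pass to a subsequence and reduce $m$ so that $m/\sqrt n\to a\in(0,\infty)$. By Chebyshev's inequality, the probability of the event above now tends to one. The adversary can thus make the observed samples coincide with probability tending to one, while the two values of $\sqrt n\,v^\top\beta_0$ differ by $a/K+o(1)$. The limit laws cannot both be centred normal. ∎

### A.2 Proofs of the results in Section 4

*Proof of Theorem 4.1.* Take $s=\delta_n^{-1/2}$ in Theorem 3.3. With probability tending to one, $\sqrt n$ times the remainder is at most $C(\delta_n^{1/2}+m/\sqrt n)\to0$, and $\widetilde\sigma^2-\sigma^2\to0$. By (4), $\sigma^2\ge2/K^2$. Since $|W_i|\le4R$, the Lindeberg theorem gives (a).

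For (b), the constants in Theorem 3.3 depend only on $K$ and $R$. Let $R_n\to\infty$ through the integers so slowly that the condition on $p$ holds, that all the preceding error terms and exceptional probabilities still tend to zero, and that $R_n/\sqrt n\to0$. The same argument then applies, and (4) identifies the variance. ∎

*Proof of Corollary 4.2.* Apply Theorem 3.3 with $s^2=2\log n$ to each coordinate, and bound $n^{-1}\sum_iW_i$ by Hoeffding's inequality. A union bound over the $p\le n$ coordinates gives (a), and (b) follows.

The active covariates satisfy Z1–Z3 with the same $K$, and deleting columns does not increase the number of altered observations. On $\{\widetilde{\mathcal A}=\mathcal A\}$, the recomputed estimator equals the one based on the true submodel, to which Theorem 4.1 applies. This gives (c). ∎

*Proof of Corollary 4.3.* Fix $D$, and let $x^D=x\mathbf 1\{\|x\|^2\le Dp\}$. For a unit vector $u$,
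$$|u^\top x^D|\le C\sqrt{Dp}\;|u^\top\Gamma^{1/2}z|/\|z\|.$$
The vector $\sqrt p\,z/\|z\|$ is sub-Gaussian with an absolute constant (Vershynin, 2018, Theorem 3.4.6). Hence $x^D$ satisfies Z1 with a constant depending on $D$. Conditioning on $\omega$ and using the Cauchy–Schwarz and Markov inequalities, we get
$$\mathbb E\big[(u^\top x)^2\mathbf 1\{\|x\|^2>Dp\}\big]\le C\,\mathbb E\big[\omega^2\min(1,\omega/\sqrt D)\big].$$
The right side tends to zero as $D\to\infty$, uniformly in $n$ and $u$. So Z2 holds for large $D$, and the information matrix of $x^D$ increases to $J$, uniformly in operator norm. By (A.8), these matrices are bounded below.

A response attached to a zero covariate does not affect the estimator. We may thus regard it as a fair coin, and the truncated data follow the logistic model. The truncation acts on each observation separately, so it does not increase $m$. Apply Theorem 3.3, and let $D_n,R_n\to\infty$ slowly as in the proof of Theorem 4.1(b), with $D_n$ so slow relative to $R_n$ that the bound in (4) tends to zero. ∎
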